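# Causal Identification with Dependent Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple outcomes can reveal a causal effect that an unmeasured confounder would otherwise hide. The parallel-outcome theorem of Zhou, Tang, Kong and Wang achieves this with three conditionally independent outcomes and an ordering condition on a categorical confounder. We replace conditional independence by a hierarchical log-linear model for the exposure and the outcomes, with unrestricted measurable interaction terms. An explicit rank condition then gives nonparametric identification, and the parallel-outcome theorem is a special case. A second theorem allows unknown interactions of every order but the highest, provided that the confounder does not modify them. For continuous variables, both theorems apply with two outcomes, no conditional independence and no ordering condition.

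*Keywords:* Kruskal's theorem; Log-linear model; Multiple outcomes; Nonparametric identification; Unmeasured confounding.

## 1 Introduction

The influence of an unmeasured confounder can sometimes be recovered from other variables that it affects. Proxy methods (Kuroki and Pearl, 2014; Miao et al., 2018; Deaner, 2023) do this with the help of a variable on which the exposure has no effect. Zhou et al. (2020) showed that such a variable is not needed. Their Theorem 1 identifies the potential outcome distributions under a categorical confounder, even though every outcome may respond to the exposure. It requires three outcomes, their mutual independence given the exposure and the confounder, and an ordering of the latent classes that is the same at all exposure levels.

In this paper, we show that none of these three requirements is essential. We assume only that some interactions are absent within each latent class, so that every pair of observed variables may be dependent. Theorem 1 gives a rank condition for any hierarchical log-linear model and contains the theorem of Zhou et al. (2020). Theorem 2 treats dependence that is common to all classes. Both sets of conditions can be checked for a given model, and neither asks for smoothness or for generic parameters.

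For example, suppose that an exposure and two outcomes are jointly normal within each class, and that each off-diagonal entry of the precision matrix takes distinct values across classes. Normal mixtures are identifiable among normal mixtures (Yakowitz and Spragins, 1968), but that conclusion depends on the parametric form. By Theorem 1, this mixture is the only explanation of the data among all mixtures with no more classes and no three-way interaction within a class. Theorem 2 covers the opposite case of a common covariance matrix.

Identification from three conditionally independent measurements goes back to Kruskal (1977) and was developed for latent class models by Allman et al. (2009). Lovitz and Petrov (2023) weakened Kruskal's rank condition, and our proofs use their theorem. Recent causal results of this type (Guo et al., 2025, 2026; Saha et al., 2026) still rest on conditional independence. Dependence has been allowed along Markov chains and sparse graphs, where conditioning restores independence (Kasahara and Shimotsu, 2009; Gordon et al., 2023). Log-linear latent class models with dependent indicators appear in Hagenaars (1988), and Stanghellini and Vantaggi (2013) studied local identification of discrete graphical models with a binary latent variable. For three discrete variables, a mixture without three-way interaction is a Bhattacharya–Mesner decomposition (Gnang and Filmus, 2017). Our main step is a reduction of models with overlapping interactions to ordinary tensor decompositions over a suitable field.

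## 2 A general framework for dependent outcomes

Let $X$ be the exposure, $Y=(Y^{(1)},\ldots,Y^{(p)})$ the outcomes and $Y(x)$ the potential outcomes, with $Y=Y(X)$. The confounder $U$ takes values in $\{1,\ldots,k\}$, where $k\ge2$ is unknown. We call these values classes. Baseline covariates are suppressed, and statements about $x$ are meant for almost every $x$.

*Assumption 1* (Latent ignorability). $Y(x)$ is independent of $X$ given $U$, for each $x$.

*Assumption 2* (Positivity). $\mathrm{pr}(u\mid x)>0$ for each $u$ and $x$.

These assumptions give the usual adjustment formula
$$
\mathrm{pr}\{Y(x)\in A\}=\sum_{u=1}^k \mathrm{pr}(Y\in A\mid u,x)\,\mathrm{pr}(u). \tag{1}
$$
It therefore suffices to identify the law of $(U,X,Y)$ up to one relabelling of the classes.

Write $W=(W_0,\ldots,W_p)=(X,Y)$, and let $\mu$ be the product of the marginal laws of the $W_j$. Let $\Delta$ be a known family of subsets covering $\{0,\ldots,p\}$, none of which contains another. Its members are called *generators*. A variable is *shared* if its index lies in at least two generators, and *private* otherwise.

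*Assumption 3* (Log-linear classes). For each $u$, the measure $\mathrm{pr}(U=u,W\in\cdot)$ has a $\mu$-density
$$
f_u(w)=\prod_{J\in\Delta}\phi_{u,J}(w_J), \tag{2}
$$
where the *potentials* $\phi_{u,J}$ are finite, nonnegative and measurable. The shared variables have an almost everywhere positive density within each class.

The parallel-outcome model corresponds to $\Delta=\{\{0,1\},\ldots,\{0,p\}\}$, in which only the exposure is shared. Our other main example is the *triangle model*, with $p=2$ and
$$
f_u(x,y_1,y_2)=\phi_{u,01}(x,y_1)\,\phi_{u,02}(x,y_2)\,\phi_{u,12}(y_1,y_2). \tag{3}
$$
This model implies no conditional independence. It says only that, within a class, the odds ratios between the two outcomes do not depend on the exposure.

A quantity is *identifiable* under a set of hypotheses if it agrees in any two models that satisfy them and give the same law of $W$. The two models may have different numbers of classes.

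## 3 Nonparametric identification

We first describe the idea in the triangle model. The observed density is a sum of $k$ products of three factors. Kruskal's theorem does not apply, because the factors have overlapping arguments. However, any two factors overlap in just one variable. If functions of one variable are treated as scalars, the factors behave as though their arguments were disjoint. Linear independence must then be understood over these new scalars.

For a general $\Delta$ and a generator $J$, let $\partial J$ index the shared variables in $J$. Let $\mathcal R_J$ be the algebra generated by the real measurable functions of $w_{I\cap J}$, for $I\in\Delta\setminus\{J\}$. In the triangle model, $\mathcal R_{\{i,j\}}$ consists of the functions of *finite rank*, meaning finite sums $\sum_l a_l(w_i)b_l(w_j)$.

A set $S$ of classes is *independent at $J$* if the following holds for every choice of $c_u\in\mathcal R_J$ $(u\in S)$. For almost every $w_{\partial J}$ at which the $c_u$ are not all zero, the function
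$$
\sum_{u\in S}c_u(w_{\partial J})\,\phi_{u,J}(w_{\partial J},\cdot) \tag{4}
$$
of the private variables in $J$ is not almost everywhere zero. When $J$ has no private variable, (4) is a number and is required to be nonzero.

Let $r_J(S)$ be the largest size of a subset of $S$ that is independent at $J$. A single class is always independent, by the last part of Assumption 3. We say that $J$ *separates* $u$ and $u'$ if $r_J(\{u,u'\})=2$.

*Condition 1* (Rank).

(i) For every set $S$ of at least two classes,
$$\sum_{J\in\Delta}\{r_J(S)-1\}\ge 2|S|-1.$$

(ii) For any two classes and any $j\in\{1,\ldots,p\}$, some generator that does not contain $j$ separates them.

Part (i) determines the classes at almost every point. Part (ii) stops their labels from switching as an outcome varies. Labels could still switch as the exposure varies, but only between classes of the kind covered by the next condition.

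*Condition 2* (Ordering). There is a known set $B$ with the following property. If two classes $u\ne u'$ are not separated by any generator $J$ with $0\notin J$, then
$$
\mathrm{pr}(Y^{(1)}\in B\mid u,x)-\mathrm{pr}(Y^{(1)}\in B\mid u',x) \tag{5}
$$
is nonzero, with a sign that does not depend on $x$.

**Theorem 1.** *Under Assumptions 1–3 and Conditions 1 and 2, the number $k$, the law of $(U,X,Y)$ up to relabelling, and the distribution of $Y(x)$ are identifiable.*

*Suppose in addition that every two classes are separated by a generator that does not contain $0$. Then Condition 2 is vacuous, and $f_1+\cdots+f_k$ is, up to order, the only decomposition of the observed density into at most $k$ terms of the form (2). The competing decomposition need not satisfy either condition.*

*Remark 1.* Theorem 1 of Zhou et al. (2020) is the case $\Delta=\{\{0,1\},\{0,2\},\{0,3\}\}$. Here $\mathcal R_J$ consists of the functions of $x$. A set of classes is therefore independent at $\{0,j\}$ whenever its laws of $Y^{(j)}$ given $(u,x)$ are linearly independent for each $x$.

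Their full rank condition gives Assumption 2 and $r_{\{0,2\}}(S)=r_{\{0,3\}}(S)=|S|$. Their condition of no qualitative interaction gives $r_{\{0,1\}}(S)\ge2$. Hence Condition 1 holds. Condition 2 holds with $B$ a level of $Y^{(1)}$. If $Y^{(1)}$ is continuous, take a set of positive measure on which the order of the class densities is constant in both models being compared.

For parallel outcomes, Condition 1(i) is the inequality of Lovitz and Petrov (2023). The new case is that of generators which overlap in the outcomes.

To verify Condition 1 for a generator $J=\{i,j\}$ with positive potentials, put $h_u=\log\phi_{u,J}$ and consider the log odds ratio
$$
h_u(w_i,w_j)-h_u(w_i,w_j')-h_u(w_i',w_j)+h_u(w_i',w_j').
$$
Two classes have *distinct odds ratios at $J$* if their log odds ratios differ for almost every $(w_i,w_j,w_i',w_j')$, with respect to the product of the marginal laws.

**Lemma 1.** *Let $J=\{i,j\}$. Suppose that $h_u$ has finite rank for each $u\in S$, and that any two classes in $S$ have distinct odds ratios at $J$. Then $r_J(S)=|S|$.*

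The finite-rank hypothesis covers normal distributions, Gaussian copulas with class-specific positive marginal densities, and polynomial or spline interactions. For normal classes, the odds ratios are distinct exactly when the $(i,j)$ entries of the precision matrices differ. If Lemma 1 applies to all classes at three generators with no common index, then both conditions hold, since $3(|S|-1)\ge2|S|-1$. The potentials at the other generators are then unrestricted.

*Remark 2.* Condition 1(i) requires three generators to separate each pair of classes, and two are not enough. Suppose that classes 1 and 2 have positive potentials that agree except at $I$ and $J$. Write $f_u=\psi\,a_u(w_I)b_u(w_J)$ for $u=1,2$, and suppose that $a_1/a_2$ is bounded. For small $\epsilon>0$,
$$
f_1+f_2=\psi\,a_1(b_1+\epsilon b_2)+\psi\,(a_2-\epsilon a_1)b_2 \tag{6}
$$
is another decomposition of the form (2). Its class probabilities vary with $\epsilon$, so the law of $(U,X,Y)$ is not determined. This applies in particular to two parallel outcomes, for which Zhou et al. (2020) gave a counterexample.

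## 4 Identification under dependence common to all classes

Theorem 1 draws its information from associations that vary with the confounder. We now consider outcomes that are dependent for reasons unrelated to it, as with correlated errors. By (6), this case needs a model in which the dependence is required to be common to the classes.

Let $Z=(Z_1,\ldots,Z_q)$ with $q\ge3$, and let $z_{-j}$ denote $z$ without its $j$th coordinate.

*Assumption 4* (Common dependence). With respect to the product of the marginal laws of $Z$, the measure $\mathrm{pr}(U=u,Z\in\cdot)$ has density
$$
\prod_{j=1}^q\psi_j(z_{-j})\ \prod_{j=1}^q a_{u,j}(z_j),
$$
where the $\psi_j$ and $a_{u,j}$ are unknown positive measurable functions.

Conditional independence is the case $\psi_j\equiv1$. In general, all interactions of order at most $q-1$ may be present.

*Condition 3* (Full rank). For each $j$, every nontrivial real linear combination of $a_{1,j},\ldots,a_{k,j}$ is nonzero almost everywhere.

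For analytic functions of a variable with a density on an interval, this is ordinary linear independence.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. The number $k$, the law of $(U,X,Y)$ up to relabelling, and the distribution of $Y(x)$ are identifiable in each of the following models.*

*(a) $p\ge2$, and Assumption 4 and Condition 3 hold for $Z=(X,Y)$.*

*(b) $p\ge3$, and Assumption 4 and Condition 3 hold for $Z=Y$ given $X=x$, for each $x$. For a known set $B$ and any two classes, (5) is nonzero with a sign that does not depend on $x$.*

Model (a) includes normal classes with a common covariance matrix $\Sigma$ and means $m_u$, provided that each coordinate of $\Sigma^{-1}m_u$ takes $k$ distinct values. In model (b), the exposure may be discrete and may modify every interaction.

*Remark 3.* Full rank for two of three variables, which suffices for parallel outcomes, does not suffice here. On $[1,2]^3$, put $t=z_1z_2$. For every $\theta>0$,
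$$
(1+t)(1+z_3t)=\frac{1+t}{\theta+t}\,\bigl\{\theta+(1+\theta z_3)t+z_3t^2\bigr\}.
$$
After normalization, each right side is a three-class model satisfying Assumption 4. Condition 3 holds for $z_1$ and $z_2$, and the three functions of $z_3$ are pairwise linearly independent. Yet the probability of the first class is strictly increasing in $\theta$.

Together, the two theorems show that two outcomes suffice when the confounder modifies all three pairwise associations or none of them. One need not know which case holds.

**Corollary 1.** *Let $p=2$, and suppose that Assumptions 1–3 hold for the triangle model (3). The distribution of $Y(x)$ is identifiable over the union of the following two sets of models.*

*(i) The log potentials have finite rank, and any two classes have distinct odds ratios at each of the three generators.*

*(ii) Assumption 4 and Condition 3 hold for $(X,Y^{(1)},Y^{(2)})$.*

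The odds ratio requirement in (i) is sharp for densities on a box whose log potentials are bounded, analytic and of finite rank. In that setting, the odds ratios of two classes at a generator are either distinct or identical, and (6) applies if they are identical. Thus the decomposition is unique among all $k$-class triangle models if and only if the requirement holds.

## 5 Discussion

Conditional independence is one of many restrictions on interactions that allow multiple outcomes to identify causal effects. Dependence can even help. An association between two outcomes that varies with the confounder takes the place of a third outcome, and it also aligns the classes across exposure levels.

The results have limits. The confounder has finitely many classes, and the absence of the specified interactions remains a substantive assumption. The conclusions for two outcomes need a continuous exposure and continuous outcomes, because Condition 3 and distinct odds ratios both exclude atoms. We have also not studied rates of estimation.

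## Supplementary material

Sections S1–S4 prove the results above. Section S5 states three auxiliary lemmas. Two are quoted from the literature, and the third is proved in Section S6.

### S1 Proof of Theorem 1

Suppose that $\sum_{u=1}^k f_u=\sum_{v=1}^{k'}g_v$ almost everywhere, where $g_v=\prod_J\phi'_{v,J}$. Steps 1–3 turn this equation into an identity between tensors and hold for any $k'$. Step 4 matches the terms at a random point. Steps 5 and 6 show that the matching does not depend on the point.

Let $\xi^0,\xi^1,\ldots$ be independent draws from $\mu$. An *entry* is the value of a potential $\phi_{u,I}$ or $\phi'_{v,I}$ at a point $(\xi_j^{t_j})_{j\in I}$, where the $t_j$ are nonnegative integers. Its *active set* is $\{j\in I:t_j=0\}$. Define the following random countable subfields of $\mathbb R$:

- $\Omega_J$ is generated by the entries whose active set lies in $I\cap J$ for some generator $I\neq J$;
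- $\Omega$ is generated by all the $\Omega_J$;
- $M_J$ is generated by the entries whose active set lies in some generator $I\ne J$.

Of any two distinct generators, at least one differs from $J$. Hence $\Omega_J\subseteq\Omega\subseteq M_J$.

The *vectors at $J$* are the real sequences
$$
e_{u,J}=\bigl(\phi_{u,J}(\xi^0_{\partial J},\xi^s_{J\setminus\partial J})\bigr)_{s\ge0},\qquad
e'_{v,J}=\bigl(\phi'_{v,J}(\xi^0_{\partial J},\xi^s_{J\setminus\partial J})\bigr)_{s\ge0}.
$$
These vectors and the field $\Omega_J$ depend on $\xi^0$ only through $\xi^0_J$. For $I\neq J$, the coordinates of the vectors at $I$ belong to $M_J$.

*Step 1. Almost surely, any family of vectors at $J$ that is linearly dependent over $M_J$ is linearly dependent over $\Omega_J$.*

Call the vectors $e_i$. After clearing denominators, the coefficients $c_i$ of a relation are integer polynomials in finitely many of the entries that generate $M_J$. Fix such polynomials and an integer $n$. Let $\mathcal E$ be the event that the $c_i$ are not all zero and that the first $n$ coordinates of $\sum_ic_ie_i$ vanish. This event depends only on $\xi^0,\ldots,\xi^L$ for some $L$.

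For $s>L$, let $\mathcal E_s$ be the same event with $\xi_j^s$ substituted for $\xi_j^0$ for every $j\notin J$. Given $\xi^0_J,\xi^1,\ldots,\xi^L$, the events $\mathcal E,\mathcal E_{L+1},\mathcal E_{L+2},\ldots$ are independent and equally likely. So, almost surely, if $\mathcal E$ occurs then some $\mathcal E_s$ occurs.

The substitution leaves the $e_i$ unchanged. It turns an entry with active set $A\subseteq I$ into an entry with active set $A\cap J\subseteq I\cap J$. Thus $\mathcal E_s$ gives a nontrivial relation over $\Omega_J$ on the first $n$ coordinates.

There are only countably many choices of family, polynomials and $n$, so almost surely this holds for all of them. Finally, for $n$ large enough, every real relation among the $e_i$ on the first $n$ coordinates holds on all coordinates.

*Step 2. If $S$ is independent at $J$, then almost surely $(e_{u,J})_{u\in S}$ is linearly independent over $\Omega_J$, and hence over $\Omega$.*

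Fix integer polynomials $c_u$ in finitely many of the entries that generate $\Omega_J$, involving only $\xi^0,\ldots,\xi^L$. Given $\xi^1,\ldots,\xi^L$, they are elements of $\mathcal R_J$ evaluated at $\xi^0_{\partial J}$. Almost surely on the event that they are not all zero, the function (4) is nonzero on a set of positive measure. It is then almost surely nonzero at $\xi^s_{J\setminus\partial J}$ for some $s>L$, so that $\sum_uc_ue_{u,J}\ne0$.

Taking the countable union over the polynomials gives independence over $\Omega_J$. Step 1 extends it to $\Omega$. In particular, each $e_{u,J}$ is nonzero. The same argument applies to any independent set of classes in the second model.

*Step 3. Almost surely, with tensor products taken over $\Omega$,*
$$
\sum_{u=1}^k\bigotimes_{J\in\Delta}e_{u,J}=\sum_{v=1}^{k'}\bigotimes_{J\in\Delta}e'_{v,J}. \tag{S1}
$$

Let $H_J$ be the $\Omega$-span of the vectors at $J$. Define an $\Omega$-linear map on $\bigotimes_JH_J$ by sending $\bigotimes_Jb_J$ to the real array $\bigl(\prod_Jb_J(s_J)\bigr)$, indexed by $(s_J)_{J\in\Delta}$.

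This map is injective. To see this, choose a basis of each $H_J$ from the vectors at $J$. By Step 1, the basis remains independent over $M_J$. Expand a tensor in the kernel in the product basis, and fix all the indices except $s_J$. This gives a relation among the basis vectors of $H_J$ with coefficients in $M_J$, so each coefficient is zero. Repeating the argument for the remaining generators shows that the tensor is zero.

For each $(s_J)$, form the point whose shared coordinates come from $\xi^0$ and whose private coordinates in $J$ come from $\xi^{s_J}$. This point has law $\mu$, so $\sum_uf_u$ and $\sum_vg_v$ almost surely agree there. The two sides of (S1) therefore have the same image, and are equal.

*Step 4. The terms match at a random point.*

Assume now that $k'\le k$. For the first assertion of the theorem this loses no generality, since both models satisfy the hypotheses. By Step 2, the $\Omega$-span of $(e_{u,J})_{u\in S}$ has dimension at least $r_J(S)$. Condition 1(i) also forces $\Delta$ to have at least three members.

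Apply Lemma S1 to (S1), after discarding any zero terms on the right. Almost surely $k'=k$, and there is a permutation $\sigma$ with $\bigotimes_Je_{u,J}=\bigotimes_Je'_{\sigma(u),J}$ for all $u$. The $k$ tensors are distinct, so $\sigma$ is unique. It is measurable, because by Step 3 it is determined by countably many equalities between products of entries.

Equal nonzero product tensors have proportional factors. By Step 1,
$$
e'_{\sigma(u),J}\ \text{ is a nonzero $\Omega_J$-multiple of }\ e_{u,J}. \tag{S2}
$$
Taking every $s_J=0$ gives $f_u(\xi^0)=g_{\sigma(u)}(\xi^0)$.

*Step 5. The matching does not depend on the outcomes.*

Fix $j\ge1$, replace $\xi_j^0$ by an independent copy, and call the resulting permutation $\tilde\sigma$. Suppose that $\sigma(u)=\tilde\sigma(u')$ for some $u\ne u'$. By Condition 1(ii), some generator $J$ with $j\notin J$ separates these classes. The replacement changes neither $\Omega_J$ nor the vectors at $J$. Then (S2) makes $e_{u,J}$ and $e_{u',J}$ proportional over $\Omega_J$, contrary to Step 2. Hence $\sigma=\tilde\sigma$ almost surely.

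Replacing the outcome coordinates one at a time shows that $\sigma$ is almost surely a function of $(\xi_0^0,\xi^1,\xi^2,\ldots)$. By Fubini's theorem, we may fix $\xi^1,\xi^2,\ldots$ so that all the conclusions above hold for almost every $\xi^0=(x,y)$. Writing $\sigma_x$ for the permutation, we obtain
$$
f_u(x,y)=g_{\sigma_x(u)}(x,y)\quad\text{almost everywhere}. \tag{S3}
$$

*Step 6. The matching does not depend on the exposure.*

Form a bipartite graph on the classes of the two models, joining $u$ to $v$ when $\sigma_x(u)=v$ for a set of $x$ of positive probability. For almost every $x$, the map $\sigma_x$ is a bijection between the two sides of each connected component.

Let $J$ be a generator with $0\notin J$, and let $(u,v)$ be an edge. Whether $e'_{v,J}$ is a nonzero $\Omega_J$-multiple of $e_{u,J}$ does not depend on $x$. By (S2), it therefore holds almost everywhere. So all the vectors at $J$ within one component are proportional. By Step 2, $J$ separates no two classes of a component, in either model.

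Under the additional hypothesis in the theorem, each component thus has one class on each side. Then $\sigma_x$ is constant, which proves the second assertion.

For the first assertion, Condition 2 holds in both models. It strictly orders each side of each component by the conditional probability of $\{Y^{(1)}\in B\}$, in a way that does not depend on $x$. By (S3), $\sigma_x$ preserves these orders, so again it is constant. The law of $(U,X,Y)$ is identified up to relabelling, and (1) completes the proof. ∎

### S2 Proof of Lemma 1

Every element of $\mathcal R_J$ has finite rank. It therefore suffices to rule out finite-rank functions $c_u$ such that, on a set of positive measure, $\sum_{u\in S}c_ue^{h_u}=0$ while the $c_u$ are not all zero. Suppose that such functions exist.

*Step 1. Reduction to analytic functions.* Collect the finitely many functions of $w_i$ that occur in the $c_u$ and $h_u$ into one vector, and do the same for $w_j$. Each $c_u$ and $h_u$ is a bilinear form in these two vectors. Apply Lemma S3 to their laws. The set in question meets some product of pieces $E_1\times E_2$ in positive measure.

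The relation then holds identically on the corresponding product of cells, and the $c_u$ are not all identically zero there. Identify the cells with balls, with coordinates $s$ and $t$. Since the odds ratios are distinct, no difference $h_u-h_{u'}$ with $u\ne u'$ has the additive form $\alpha(s)+\beta(t)$.

Let $\mathcal A$ be the ring of finite sums of products $a(s)b(t)$ of real-analytic functions. It is an integral domain and is closed under differentiation. The functions $e^{h_u}$ are linearly dependent over its fraction field $K$.

*Step 2. A shortest relation.* This step is a standard device of differential algebra; see Ax (1971). Take a relation over $K$ with the fewest terms and normalize it as
$$
1+\sum_{u\ne u_0}d_ue^{h_u-h_{u_0}}=0.
$$
Differentiating in any coordinate of $s$, written $\partial$, gives a shorter relation. All its coefficients must vanish. Choose $u$ with $d_u\neq0$, and write $d_u=P/Q$ with $P,Q\in\mathcal A$ and $h=h_{u_0}-h_u$. Then
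$$
\partial h=\frac{\partial P}{P}-\frac{\partial Q}{Q}. \tag{S4}
$$

*Step 3. The function $\partial h$ does not depend on $t$.* Suppose that $\eta=\partial h(s_0,\cdot)$ is nonconstant for some $s_0$. Then $\eta$ is transcendental over $\mathbb R$. Extend the valuation $-\deg$ on $\mathbb R(\eta)$ to a valuation $\nu$ on the fraction field of the analytic functions of $t$. It is trivial on $\mathbb R$, and $\nu(\eta)<0$.

For nonzero $F\in\mathcal A$, the functions $F(s,\cdot)$ span a finite-dimensional real vector space. Nonzero elements with different values of $\nu$ are linearly independent, so $\nu$ has a minimum on this space. The elements of larger value, together with zero, form a proper subspace. By analyticity, $F(s,\cdot)$ attains the minimum for all $s$ in a dense open set. The function $\partial F(s,\cdot)$ lies in the same space, so on that set
$$\nu\{\partial F(s,\cdot)/F(s,\cdot)\}\ge0.$$

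Taking $F=P$ and $F=Q$ in (S4) gives $\nu\{\partial h(s,\cdot)\}\ge0$ on a dense open set. Taking $F=\partial h$ gives $\nu\{\partial h(s,\cdot)\}\le\nu(\eta)<0$ on a dense open set. These conclusions are incompatible.

Thus no partial derivative of $h$ in $s$ depends on $t$. So $h$ is additive, which contradicts Step 1. ∎

### S3 Proof of Theorem 2

Consider two models that satisfy Assumption 4 and Condition 3 and give the same law of $Z$. Let their class-specific functions be $a_{u,j}$ $(u\le k)$ and $b_{v,j}$ $(v\le k')$, with $k'\le k$. Put
$$
T=\sum_u\prod_ja_{u,j},\qquad T'=\sum_v\prod_jb_{v,j}.
$$
In the first model $\mathrm{pr}(u\mid z)=\prod_ja_{u,j}/T$, and similarly in the second. Steps 1–4 show that $k=k'$ and that these probabilities agree up to a single permutation.

*Step 1. Reduction to algebraic varieties.* Almost everywhere, $T'/T$ is a product of functions each of which omits a coordinate. For two points $z^0,z^1$ and $\epsilon\in\{0,1\}^q$, let $z^\epsilon=(z_1^{\epsilon_1},\ldots,z_q^{\epsilon_q})$. For almost every $(z^0,z^1)$,
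$$
\prod_{\epsilon\in\{0,1\}^q}\left\{\frac{T'(z^\epsilon)}{T(z^\epsilon)}\right\}^{(-1)^{\epsilon_1+\cdots+\epsilon_q}}=1. \tag{S5}
$$

Replace $z_j$ by the vector of all the $a_{u,j}(z_j)$ and $b_{v,j}(z_j)$. After clearing denominators, (S5) is a polynomial identity in these vectors. Apply Lemma S3 to the law of each vector, and choose one piece $E_j$ for each $j$.

Let $\overline V_j$ be the complex Zariski closure of the cell of $E_j$. It is irreducible, because the complex-valued analytic functions on a cell form an integral domain. The polynomial identity holds on the product of the cells, and hence on $\prod_j\overline V_j\times\prod_j\overline V_j$.

Condition 3, applied to real and imaginary parts, shows that the coordinates $a_{1,j},\ldots,a_{k,j}$ are linearly independent over $\mathbb C$ on $\overline V_j$. The same holds for the $b_{v,j}$. Delete from $\overline V_j$ its singular locus and the zeros of all the coordinates. This leaves a smooth dense open subset $V_j$. Let $V=\prod_jV_j$.

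*Step 2. The ratio $T'/T$ has no zeros or poles on $V$.* Fix $z^1\in V$ with $T(z^1)T'(z^1)\ne0$. None of the functions $z^0\mapsto T(z^\epsilon)$ or $z^0\mapsto T'(z^\epsilon)$ is identically zero, as is seen at $z^0=z^1$. Solving (S5) for the factor with $\epsilon=0$ gives
$$
T'/T=\rho_1\cdots\rho_q,
$$
where $\rho_j$ is a nonzero rational function that does not depend on the $j$th factor of $V$.

Every prime divisor along which $T'/T$ has a zero or a pole is therefore a cylinder $C\times V_j$, for some $j$ and some $C\subset\prod_{i\ne j}V_i$. At any point of $C$, however, $T$ is a linear combination of $a_{1,j},\ldots,a_{k,j}$ with nonzero coefficients. So $T$ does not vanish identically on $C\times V_j$, and for the same reason neither does $T'$. Hence $T'/T$ has order zero along every prime divisor. Since $V$ is smooth, $T'/T$ is an invertible regular function.

*Step 3. The classes match on each product of pieces.* By Lemma S2, $T'/T=\prod_jh_j$, with $h_j$ an invertible regular function on $V_j$. Thus
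$$
\sum_u\prod_j(h_ja_{u,j})=\sum_v\prod_jb_{v,j}\quad\text{on }V.
$$
This is an identity in the tensor product over $\mathbb C$ of the spaces of regular functions on the $V_j$. For each $j$, the functions $h_ja_{u,j}$ are linearly independent. Since $q\ge3$, Lemma S1 applies.

It gives $k=k'$ and a permutation $\sigma$ with $\prod_jb_{\sigma(u),j}=\prod_jh_ja_{u,j}$. Hence $b_{\sigma(u),j}$ is a constant multiple of $h_ja_{u,j}$, and
$$
T\prod_jb_{\sigma(u),j}=T'\prod_ja_{u,j}. \tag{S6}
$$
This polynomial identity extends to the closure of $V$, so it holds on $\prod_jE_j$.

*Step 4. The permutation does not depend on the pieces.* Change the piece in one coordinate, and let $\tilde\sigma$ and $\tilde h_j$ be the new permutation and functions. Take an unchanged coordinate $i$ and put $\tau=\sigma^{-1}\tilde\sigma$. On $V_i$, the function $a_{\tau(u),i}$ is a constant multiple of $(\tilde h_i/h_i)a_{u,i}$.

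Multiplying over $u$ shows that $(\tilde h_i/h_i)^k$ is constant. Since $V_i$ is irreducible, $\tilde h_i/h_i$ is constant. Linear independence then gives $\tau(u)=u$ for all $u$. Any two choices of pieces are linked by at most $q$ such changes, so (S6) holds almost everywhere with one permutation.

*Step 5. Causal effects.* In model (a), Steps 1–4 identify $k$ and the law of $(U,X,Y)$ up to relabelling. In model (b), they identify $k$ and the law of $(U,Y)$ given $X=x$, up to a permutation that may depend on $x$. This permutation preserves the strict ordering given by (5), so it is constant. In both cases, (1) gives the distribution of $Y(x)$. ∎

### S4 Proof of Corollary 1

Two models of type (i) are covered by Lemma 1 and Theorem 1. Two models of type (ii) are covered by Theorem 2(a). It remains to show that a model $(f_u)$ of type (i) and a model $(g_v)$ of type (ii) cannot give the same observed law.

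Suppose that they do. Write $g_v$ in the form (3) by attaching each one-variable factor to a generator that contains its variable. Steps 1–3 of Section S1 give (S1). At $J=\{i,j\}$, the ratio $\rho$ of any two potentials of the second model is a product of one-variable functions. Therefore
$$
\rho(\xi_i^0,\xi_j^0)=\frac{\rho(\xi_i^0,\xi_j^1)\,\rho(\xi_i^1,\xi_j^0)}{\rho(\xi_i^1,\xi_j^1)}\in\Omega_J.
$$
All the vectors $e'_{v,J}$ at $J$ are thus proportional over $\Omega$, and the right side of (S1) has tensor rank at most one. By Lemma S1, the left side has rank $k\ge2$. This is a contradiction. ∎

### S5 Lemmas

**Lemma S1** (Lovitz and Petrov, 2023, Theorem 2). *Let $t_u=t_{u,1}\otimes\cdots\otimes t_{u,m}$ $(u=1,\ldots,k)$ be nonzero product tensors over any field, with $k\ge2$ and $m\ge3$. Suppose that*
$$
\sum_{l=1}^m\bigl(\dim\operatorname{span}\{t_{u,l}:u\in S\}-1\bigr)\ge2|S|-1
$$
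*for every $S\subseteq\{1,\ldots,k\}$ with $|S|\ge2$. Then every expression of $\sum_ut_u$ as a sum of at most $k$ nonzero product tensors consists of $t_1,\ldots,t_k$ in some order.*

**Lemma S2** (Rosenlicht, 1961). *An invertible regular function on a product of irreducible complex algebraic varieties is a product of invertible regular functions on the factors.*

A *cell* is an embedded real-analytic submanifold of a Euclidean space that is analytically diffeomorphic to an open ball. A single point counts as a cell.

**Lemma S3.** *Let $\lambda$ be a Borel probability measure on a Euclidean space. Up to a null set, the space is a countable disjoint union of Borel sets of positive measure, called pieces, with the following property. Each piece $E$ lies in a cell $D$ such that an analytic function on $D$ that vanishes on a subset of $E$ of positive measure is identically zero. The same property holds for finite products of pieces and their cells, under the product measure.*

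### S6 Proof of Lemma S3

Given a Borel set $A$ of positive measure, choose a cell $D$ of least dimension with $\lambda(A\cap D)>0$, and put $E=A\cap D$. Let $F$ be analytic on $D$ and not identically zero. At each zero of $F$, some partial derivative of $F$, possibly of order zero, vanishes and has a nonzero gradient. The zero set is therefore covered by countably many cells of smaller dimension. By minimality, it meets $E$ in a null set.

So every set of positive measure contains a piece. A maximal disjoint family of pieces is countable, and it covers the space up to a null set.

Now let an analytic function on $D_1\times D_2$ vanish on a subset of $E_1\times E_2$ of positive measure. By Fubini's theorem and the property of $E_1$, it vanishes on $D_1\times\{t\}$ for a set of $t\in E_2$ of positive measure. Fixing each point of $D_1$ and using the property of $E_2$ shows that it vanishes everywhere. Induction gives the result for any finite product. ∎

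## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.

Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Gnang, E. K. and Filmus, Y. (2017). On the Bhattacharya–Mesner rank of third order hypermatrices. arXiv:1706.06090.

Gordon, S. L., Mazaheri, B., Rabani, Y. and Schulman, L. J. (2023). Causal inference despite limited global confounding via mixture models. *Conference on Causal Learning and Reasoning*.

Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

Guo, H., Ogburn, E. L. and Shpitser, I. (2025). Comparing two proxy methods for causal identification. arXiv:2512.00175.

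Hagenaars, J. A. (1988). Latent structure models with direct effects between indicators: local dependence models. *Sociological Methods & Research* 16, 379–405.

Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77, 135–175.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* 18, 95–138.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101, 423–437.

Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma* 11, e27. Theorem numbering follows arXiv:2103.15633.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

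Rosenlicht, M. (1961). Toroidal algebraic groups. *Proceedings of the American Mathematical Society* 12, 984–988.

Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Stanghellini, E. and Vantaggi, B. (2013). Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli* 19, 1920–1937.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics* 39, 209–214.

Zhou, Y., Tang, D., Kong, D. and Wang, L. (2020). The promises of parallel outcomes. arXiv:2012.05849, version of October 2022.
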